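\documentclass{article}

\usepackage{amsmath,amssymb,amsthm}
\usepackage{enumitem}
\setlist[enumerate]{label=\emph{\roman*)},itemsep=0ex}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{definition}[theorem]{Definition}

\newcommand{\R}{\mathbb{R}}
\newcommand{\N}{\mathbb{N}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\G}{\Gamma}
\newcommand{\e}{\varepsilon}
\newcommand{\p}{\varphi}
\newcommand{\QB}{\mathcal{Q}(B)}
\newcommand{\norm}[1]{\Vert #1\Vert}
\newcommand{\dual}[2]{\langle #1,#2\rangle}
\newcommand{\atob}[2]{\emph{#1)} $\Rightarrow$ \emph{#2)}.}
\DeclareMathOperator{\spann}{span}
\DeclareMathOperator{\sign}{sign}
\DeclareMathOperator{\id}{id}

\title{Continuity of Families of Separating Hyperplanes\\ and Complemented Copies of $\ell_1$}
\author{Claude}
\date{Autonomous unpublished manuscript}

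\begin{document}
\maketitle

\begin{abstract}
The level sets of a continuous, strictly quasi-monotone functional on a suitable convex subset of a
Banach space are cut out by a family of normalized linear functionals. We characterize the convex
sets on which this family always depends continuously on the level. Norm continuity,
weak*-continuity, and measurability lead to the same class of sets, and all suitable subsets of a
space belong to it if and only if the space contains no complemented copy of $\ell_1$. This settles
two questions of Steinwart. We also find the optimal H\"older exponent, and we extend the
characterization to elicitable functionals with values in $\R^k$. The extension rests on a version
of Osband's principle that requires neither differentiability nor continuity of the scoring function.
\end{abstract}

\section{Introduction}\label{sec:intro}

Let $B$ be a convex subset of a real Banach space $E$ on which some bounded linear functional equals
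one, as the integral does on a set of probability densities. Under geometric assumptions on $B$,
Steinwart \cite{St15} characterized the continuous maps $\G:B\to\R$ for which there are $z_r'\in E'$ with
\begin{equation}\label{sep}
 \sign\dual{z_r'}{x}=\sign\bigl(\G(x)-r\bigr)\,,\qquad\qquad x\in B,\ r\in I,
\end{equation}
where $I$ is the interior of $\G(B)$. Each $z_r'$ is unique up to a positive factor, so that $\G$
determines the curve $Z:I\to E'$ given by $Z(r):=z_r'/\norm{z_r'}$. We answer two questions about it:
\begin{enumerate}
 \item For which sets $B$, and which spaces $E$, is $Z$ always continuous, or at least measurable?
 \item How much of the answer remains true for maps $\G:B\to\R^k$?
\end{enumerate}

Both questions come from property elicitation, see \cite{Osband85,Gneiting11,Lambert13,StPaWiZh14}.
A property $\G$ of probability measures is elicitable if $\G(P)$ is the only minimizer of
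$r\mapsto\E_PS(r,Y)$ for some scoring function $S$. It is identifiable if $\G(P)$ is the only zero of
$r\mapsto\E_PV(r,Y)$ for some identification function $V$, and the $z_r'$ in \eqref{sep} play the role
of $V(r,\cdot)$. The standard device for finding scoring functions is Osband's principle
\begin{equation}\label{osband}
 \nabla_r\,\E_PS(r,Y)=h(r)\,\E_PV(r,Y)\,,
\end{equation}
in which the matrix $h(r)$ does not depend on $P$. To construct $S$ from $V$ one has to integrate over
the levels $r$, and to show that every $S$ arises in this way one has to differentiate in $r$. Either
step needs a regularity on which the definitions are silent.

In \cite{St15}, the curve $Z$ is shown to be measurable when $E'$ is separable and a Borel condition
holds, and to be continuous when $E$ has finite dimension; for the latter see also \cite{Lambert13}.
Weak*-continuity is reduced there to a condition \textbf{G5} on the level sets. Two problems are left
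open: whether \textbf{G5} is automatic in infinite dimensions, and whether $Z$ is measurable for
probability densities in $E=L_1(\mu)$. More recently, Barczy and P\'ales \cite[Theorem 3.1]{BaPa24}
obtained, for real-valued estimators defined on finite samples, identification functions that are
continuous in $r$ for each fixed outcome. For vector-valued properties, Fissler and Ziegel \cite{FiZi16}
proved \eqref{osband} assuming continuously differentiable expected scores, and Jia
\cite[Section 3]{Jia26} used convex analysis to obtain continuously varying directions of level sets in
finite dimensions. These later results do not concern the norm of $E'$.

We show that a single condition on $B$, the regularity of its dual cone, is necessary and sufficient
for each of the following: all curves $Z$ are norm continuous, all are weak*-continuous, all are
measurable. It holds for every admissible $B\subset E$ exactly if $E$ has no complemented copy of
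$\ell_1$. In particular, $Z$ is always norm continuous in $L_p(\mu)$ for $1<p<\infty$, whereas both
problems of \cite{St15} have a negative answer in every infinite-dimensional $L_1(\mu)$. For $k\geq2$,
norm continuity can fail in every infinite-dimensional space, but for \emph{elicitable} maps the same
condition on $B$ is again necessary and sufficient. On the way we prove that \eqref{osband} holds, in a
suitable local parameter, for every strictly consistent scoring function.

An example shows what to expect. For densities on $[0,1]$, the scoring function $(r-y)^2/2+|r-y|$
leads to $V(r,y)=y-r+\sign(y-r)$. For $r<t$ we have
$V(r,\cdot)-V(t,\cdot)=t-r+2\cdot\boldsymbol 1_{(r,t)}$ almost everywhere. The norm of this function is
of order $(t-r)^{1/q}$ in $L_q$, but it is at least $2$ in $L_\infty$. The reason for continuity in
$L_q$ is that the increments are non-negative, and we will see that this is almost true in general.

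Several ingredients are classical. Regular cones go back to Krasnosel'ski\u\i\ \cite{Kr64}, and their
relevance for monotone curves and convex operators is known, see \cite{Dr01,Bo82}. The passage to
$\ell_1$ uses the theorems of Bessaga and Pe\l czy\'nski \cite{BePe58}. Monotone ratios of
identification functions appear in \cite{BaPa24}, and the view of an elicitable property as a
subgradient map is taken from \cite{FrKa14}.

The paper proceeds as follows. Section \ref{sec:main} answers the first question, Section
\ref{sec:hoelder} makes the answer quantitative, and Section \ref{sec:vector} treats the second
question. Section \ref{sec:aux} collects the tools, and Sections \ref{sec:proof-1} to
\ref{sec:proof-3} contain the proofs.

\section{Continuous and Measurable Dependence on the Level}\label{sec:main}

Throughout, $E$ is a real Banach space and $B\subset E$ is a convex set with more than one point. We write
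\begin{displaymath}
 C:=\{\alpha x:\alpha\geq0,\ x\in B\}\,,\qquad H:=\spann B=C-C\,,\qquad
 C':=\{u'\in E':u'\geq0\mbox{ on }B\}\,.
\end{displaymath}
On $\R^k$ we use the Euclidean norm $|v|$ and the inner product $v\cdot w$. The first three assumptions
below are taken from \cite{St15}. We keep their labels and continue the numbering for new assumptions.

\begin{description}[itemsep=0ex]
\item[B1 (Simplex face).] Some $\p'\in E'$ is equal to $1$ on $B$.
\item[B3 (Cone decomposition).] For some $K\geq1$, every $x\in H$ is a difference $x^+-x^-$ of two
 elements of $C$ with $\norm{x^+}+\norm{x^-}\leq K\norm x$.
\item[B4 (Denseness).] The closure of $H$ is $E$.
\item[B7 (Regular dual cone).] If $(u_n')\subset C'$ satisfies
 $\sup_n\norm{u_1'+\dots+u_n'}<\infty$, then $\norm{u_n'}\to0$.
\end{description}

We call $B$ \emph{admissible} if it satisfies \textbf{B1}, \textbf{B3}, and \textbf{B4}. For a
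probability measure $\mu$ and $1\leq p<\infty$, examples in $L_p(\mu)$ are the set of all probability
densities in this space, the set of bounded densities, and the set of those that are also bounded
away from zero. Assumption \textbf{B7} means that norm bounded sequences in $E'$ converge as soon as
they increase pointwise on $B$.

\begin{definition}
 For admissible $B$, let $\QB$ be the set of all continuous, non-constant $\G:B\to\R$ for which some
 family $(z_r')_{r\in I}\subset E'$ satisfies \eqref{sep}.
\end{definition}

By Lemma \ref{lem:unique} below, $Z$ depends only on $\G$. In \cite{St15} a further assumption
\textbf{B2*} is made: $B$ has an interior point relative to its affine hull for some norm dominating
that of $E$. In that case, \cite[Theorem 2.4]{St15} identifies $\QB$ as the set of continuous,
non-constant, quasi-monotone maps that are strictly quasi-monotone on $\G^{-1}(I)$. Our results do not
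need \textbf{B2*}.

\begin{theorem}\label{thm:main}
 For every admissible $B$ the following statements are equivalent:
 \begin{enumerate}
  \item The set $B$ satisfies \textbf{B7}.
  \item For all $\G\in\QB$, the curve $Z$ is norm continuous.
  \item For all $\G\in\QB$, the curve $Z$ is weak*-continuous.
  \item For all $\G\in\QB$, the curve $Z$ is measurable with respect to the Lebesgue $\sigma$-algebra
   on $I$ and the Borel $\sigma$-algebra of the norm on $E'$.
 \end{enumerate}
 If \textbf{B7} fails, there is a single Lipschitz continuous $\G\in\QB$ whose curve $Z$ is nowhere
 norm continuous, not weak*-continuous, and not measurable.
\end{theorem}

The next result describes the spaces in which \textbf{B7} never has to be checked.

\begin{theorem}\label{thm:space}
 For every Banach space $E$ the following statements are equivalent:
 \begin{enumerate}
  \item No complemented subspace of $E$ is isomorphic to $\ell_1$.
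  \item Every admissible $B\subset E$ satisfies \textbf{B7}.
  \item Every admissible $B\subset E$ that satisfies \textbf{B2*} also satisfies \textbf{B7}.
 \end{enumerate}
\end{theorem}

Condition \emph{i)} holds if $E$ is reflexive or $E'$ is separable. Hence the curves that are shown to
be measurable in \cite[Theorem 3.1]{St15} are in fact norm continuous. For densities we obtain a
complete answer.

\begin{corollary}\label{cor:lp}
 Let $\mu$ be a probability measure with $\dim L_1(\mu)=\infty$, let $1\leq p<\infty$, and let
 $B\subset L_p(\mu)$ be an admissible set of probability densities. Then the statements i) to iv) of
 Theorem \ref{thm:main} are true if $p>1$ and false if $p=1$.
\end{corollary}

For the bounded densities and $p=1$, this answers the measurability question at the end of
\cite[Section 3]{St15} in the negative. The question at the end of \cite[Section 4]{St15} concerns
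\textbf{G5}. This condition requires, for each sequence $r_n\to r$ in $I$, a vector
$x\in H\setminus\spann\{\G=r\}$ whose distance to $\spann\{\G=r_n\}$ converges to its distance to
$\spann\{\G=r\}$. By Lemma \ref{lem:unique}, the last distance is $|\dual{Z(r)}x|$. Consequently,
\textbf{G5} follows from \textbf{B7}, while estimate \eqref{g5-fails} below shows that our counterexample
violates it. Thus \textbf{G5} is automatic exactly on the sets satisfying \textbf{B7}.

Even for an individual $\G$ there is almost no room between measurability and continuity.

\begin{proposition}\label{prop:ae}
 Let $B$ be admissible and $\G\in\QB$. Then $Z$ is Bochner measurable if and only if it is norm
 continuous at almost every $r\in I$.
\end{proposition}

\section{H\"older Continuous Dependence on the Level}\label{sec:hoelder}

Composing $\G$ with an increasing homeomorphism relabels the hyperplanes without changing them. A
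quantitative result should therefore be invariant under such relabelings. For $1\leq q<\infty$, we say
that $Z$ has finite $q$-variation on an interval if the sums $\sum_i\norm{Z(r_i)-Z(r_{i-1})}^q$ over all
$r_0<\dots<r_n$ in this interval are bounded. For a continuous curve on a compact interval, this means
that it is H\"older continuous with exponent $1/q$ after a relabeling, see \cite[Chapter 5]{FrVi10}.
The matching assumption is the following strengthening of \textbf{B7}.

\begin{description}[itemsep=0ex]
\item[B8 (Lower $q$-estimate).] For some $c>0$, all finite families $u_1',\dots,u_n'\in C'$ satisfy
 \begin{displaymath}
  \Bigl(\sum_{i=1}^n\norm{u_i'}^q\Bigr)^{1/q}\leq c\,\Bigl\Vert\sum_{i=1}^nu_i'\Bigr\Vert\,.
 \end{displaymath}
\end{description}

\begin{theorem}\label{thm:hoelder}
 For admissible $B$ and $1\leq q<\infty$ the following statements are equivalent:
 \begin{enumerate}
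  \item The set $B$ satisfies \textbf{B8} with exponent $q$.
  \item For all $\G\in\QB$, the curve $Z$ has finite $q$-variation on every compact subinterval of $I$.
 \end{enumerate}
 In the situation of Corollary \ref{cor:lp} with $p>1$, they hold if and only if $1/q\leq1-1/p$.
\end{theorem}

So the example in the introduction already has the worst H\"older exponent that can occur for densities
in $L_p$. For general spaces, Lemma \ref{lem:cone} shows that \textbf{B8} holds for all admissible $B$
whenever $E'$ has cotype $q$.

\section{Vector-Valued Functionals and Osband's Principle}\label{sec:vector}

We now turn to maps $\G:B\to\R^k$. From here on, $I\subset\R^k$ may be any non-empty open set of
levels. We use the following two assumptions.

\begin{description}[itemsep=0ex]
\item[G6 (Identifiability).] The map $\G$ is continuous on the convex hull of every finite subset of
 $B$. For each $r\in I$ there is a linear $V_r:H\to\R^k$ such that $\{\G=r\}=B\cap\ker V_r$ and $0$ is
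 an interior point of $V_r(B)$.
\item[G7 (Elicitability).] There are linear $S_r:H\to\R$, $r\in I$, such that $S_r(x)<S_t(x)$ for all
 distinct $r,t\in I$ and all $x\in\{\G=r\}$.
\end{description}

Every $\G\in\QB$ satisfies \textbf{G6} with $k=1$. In statistical applications, $B$ is a convex class of
probability measures in the space of finite signed measures, so that \textbf{B1} holds, and we have
$V_rP=\E_PV(r,Y)$ and $S_r(P)=\E_PS(r,Y)$. The interior point condition is then Assumption (V1) of
\cite{FiZi16}. We stress that nothing is assumed about the dependence of $V_r$ and $S_r$ on $r$, and
that these linear maps need not be bounded.

\begin{theorem}\label{thm:osband}
 Assume \textbf{B1}, \textbf{G6}, and \textbf{G7}, and let $r_0\in I$. Then there are an open
 neighborhood $U_0\subset I$ of $r_0$, an open convex set $O\subset\R^k$, a map $\sigma:U_0\to O$, a
 continuous map $\rho:O\to I$ with $\rho\circ\sigma=\id$, and, for $s\in O$, linear maps
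 $\Sigma_s:H\to\R$ and invertible matrices $h(s)$ with the following properties:
 \begin{enumerate}
  \item For all $r\in U_0$ we have $S_r=S_{r_0}+\Sigma_{\sigma(r)}$.
  \item For all $x\in H$, the function $s\mapsto\Sigma_s(x)$ is the difference of two continuously
   differentiable convex functions on $O$, and
   \begin{displaymath}
    \nabla_s\Sigma_s(x)=h(s)\,V_{\rho(s)}x\,.
   \end{displaymath}
 \end{enumerate}
 If $r\mapsto S_r(x)$ is continuous for all $x\in B$, then $\sigma$ is a homeomorphism onto an open set.
\end{theorem}

For continuous expected scores, the smoothness assumed in \cite{FiZi16} is thus only a matter of local
coordinates, and one chart works for all distributions at once. If the score jumps, then $\sigma$
jumps too, and $\Sigma$ fills the gap.

Now let $B$ be admissible and $\G$ be continuous on $B$. Lemma \ref{lem:trans} will show that each $V_r$
is then bounded, and by Lemma \ref{lem:unique} it is unique up to an invertible matrix. We say that
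the family $(V_r)_{r\in I}$ is \emph{continuously normalizable} if, on a neighborhood of each level, there
are invertible matrices $g(r)$ for which $r\mapsto g(r)V_r$ is continuous in the operator norm.

\begin{theorem}\label{thm:vector}
 For admissible $B$ and $k\geq1$ the following statements are equivalent:
 \begin{enumerate}
  \item The set $B$ satisfies \textbf{B7}.
  \item Whenever a continuous $\G:B\to\R^k$ satisfies \textbf{G6} and \textbf{G7} on an open set $I$,
   the family $(V_r)_{r\in I}$ is continuously normalizable.
 \end{enumerate}
 If they hold, then for such $\G$ the map $s\mapsto\Sigma_s$ constructed in Theorem \ref{thm:osband}
 takes values in $E'$ and is continuously Fr\'echet differentiable.
\end{theorem}

Theorem \ref{thm:main} needed no scoring function. In higher dimensions it is indispensable.

\begin{proposition}\label{prop:noscore}
 Let $\dim E=\infty$ and let $B$ be admissible. Then there is a continuous $\G:B\to\R^2$ with convex
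 level sets that satisfies \textbf{G6} on a neighborhood $I$ of $0$ with a family that is not
 continuously normalizable.
\end{proposition}

Under \textbf{B7}, continuous normalizability is therefore a necessary condition for elicitability
that does not follow from identifiability. We do not claim that it is sufficient.

\section{Cones, Almost Monotone Curves, and Transversals}\label{sec:aux}

This section provides the tools shared by all proofs. Bounded linear maps on a dense $H$ are
identified with their extensions to $E$.

\begin{lemma}\label{lem:cone}
 Let $B$ be admissible. Then every linear $L:H\to\R^k$ satisfies
 \begin{equation}\label{cone-1}
  \norm L\leq K\sup\bigl\{|Ly|:y\in C,\ \norm y\leq1\bigr\}\,.
 \end{equation}
 Moreover, for $u_1',\dots,u_n'\in C'$ and $\e_1,\dots,\e_n\in[-1,1]$ we have
 \begin{equation}\label{cone-2}
  \norm{\e_1u_1'+\dots+\e_nu_n'}\leq K\norm{u_1'+\dots+u_n'}\,.
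 \end{equation}
 In particular, $\norm{u'}\leq K\norm{w'}$ whenever $u'\in C'$ and $w'-u'\in C'$.
\end{lemma}

\begin{proof}
 For \eqref{cone-1}, use $|Lx|\leq|Lx^+|+|Lx^-|$ and \textbf{B3}. Since
 $|\sum_i\e_i\dual{u_i'}y|\leq\sum_i\dual{u_i'}y$ for $y\in C$, \eqref{cone-2} follows from
 \eqref{cone-1} and \textbf{B4}.
\end{proof}

Let $T\subset\R$ be an open interval. We call a bounded, weak*-continuous curve $m:T\to E'$
\emph{almost monotone} if there is a bounded, continuous, non-decreasing $a:T\to\R$ with
\begin{equation}\label{almost}
 \dual{m(t)-m(s)}y\geq-\bigl(a(t)-a(s)\bigr)\norm y\,,\qquad\qquad s\leq t,\ y\in C.
\end{equation}

\begin{lemma}\label{lem:curve}
 Let $B$ be admissible and $m$ be almost monotone.
 \begin{enumerate}
  \item Under \textbf{B7}, the curve $m$ is norm continuous.
  \item Under \textbf{B8}, it has finite $q$-variation on $T$.
  \item For $s\leq s_1\leq t_1\leq t$ we have
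   $\norm{m(t_1)-m(s_1)}\leq K\bigl(\norm{m(t)-m(s)}+a(t)-a(s)\bigr)$.
 \end{enumerate}
\end{lemma}

\begin{proof}
 We first show that for $s<t$ there is a $u'\in C'$ with
 \begin{equation}\label{near-pos}
  \norm{m(t)-m(s)-u'}\leq a(t)-a(s)=:\e\,.
 \end{equation}
 The sum of $C'$ and the closed $\e$-ball of $E'$ is convex and weak*-closed, because the ball is
 weak*-compact. If it did not contain $m(t)-m(s)$, there would be a $y\in E$ with
 \begin{displaymath}
  \dual{m(t)-m(s)}y<\inf_{u'\in C'}\dual{u'}y-\e\norm y\,.
 \end{displaymath}
 Being a finite infimum over a cone, the first term on the right is zero. The bipolar theorem then gives
 $y\in\overline C$, and this contradicts \eqref{almost}.

 Given $t_0<\dots<t_n$, choose $u_i'$ according to \eqref{near-pos} for the pairs $t_{i-1}<t_i$.
 With $\omega:=\sup a-\inf a$, telescoping yields
 \begin{equation}\label{telescope}
  \norm{u_1'+\dots+u_n'}\leq2\sup_T\norm m+\omega=:M\,.
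 \end{equation}

 \emph{i).} Let $(t_n)$ be strictly monotone with limit $t\in T$. If $(m(t_n))$ were not a Cauchy
 sequence, we could pass to a subsequence for which $\norm{m(t_n)-m(t_{n-1})}\not\to0$. The
 corresponding $u_n'$ tend to zero by \eqref{telescope} and \textbf{B7}, and so do the increments of
 $a$. This contradicts \eqref{near-pos}. Hence $(m(t_n))$ converges in norm, and by weak*-continuity its
 limit is $m(t)$. Since every real sequence has a constant or strictly monotone subsequence, $m$ is
 continuous.

 \emph{ii).} By \eqref{near-pos}, \eqref{telescope}, and Minkowski's inequality,
 $(\sum_i\norm{m(t_i)-m(t_{i-1})}^q)^{1/q}\leq cM+\omega$.

 \emph{iii).} Let $y\in C$ with $\norm y\leq1$. Applying \eqref{almost} on $[s_1,t_1]$ for the lower
 bound, and on $[s,s_1]$ and $[t_1,t]$ for the upper bound, we get
 \begin{displaymath}
  -\bigl(a(t)-a(s)\bigr)\leq\dual{m(t_1)-m(s_1)}y\leq\norm{m(t)-m(s)}+a(t)-a(s)\,.
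 \end{displaymath}
 It remains to use \eqref{cone-1}.
\end{proof}

Under \textbf{B1} we extend $\G$ to $C\setminus\{0\}$ by $\G(x):=\G(x/\dual{\p'}x)$. For $r\in I$ we then
still have $\G(x)=r$ if and only if $V_rx=0$. The next lemma recovers $V_r$ from the points at which
the level set of $r$ crosses a family of parallel $k$-dimensional discs. Let $D$ be the closed unit
ball of $\R^k$.

\begin{lemma}\label{lem:trans}
 Assume \textbf{B1} and \textbf{G6}, and let $r_0\in I$. Then there are $x_0\in B$, a linear
 $J:\R^k\to H$ with $x_0+JD\subset B$, an open ball $U\subset I$ centered at $r_0$, and a set
 $C_0\subset C$ containing a positive multiple of each element of $C$ such that the following holds.
 \begin{enumerate}
  \item For $r\in U$, the matrix $V_rJ$ is invertible. We write $N_r:=(V_rJ)^{-1}V_r$.
  \item For $y\in C_0$, the map $v_y(r):=-N_r(x_0+y)$ is a homeomorphism from $U$ onto an open subset
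   of $\R^k$ contained in $D$, and $\G(x_0+y+Jv_y(r))=r$ for all $r\in U$.
  \item If $B$ is admissible and $\G$ is continuous, then $C_0$ contains
   $C_\delta:=\{y\in C:\norm y\leq\delta\}$ for some $\delta>0$. Moreover, $\norm{N_r}\leq2K/\delta$ on
   $U$, and $r\mapsto N_rx$ is continuous for all $x\in E$.
 \end{enumerate}
\end{lemma}

\begin{proof}
 Choose $b_0,\dots,b_k\in B$ whose images under $V_{r_0}$ are the vertices of a simplex with $0$ in its
 interior. Then $V_{r_0}$ maps the convex hull $\Delta$ of the $b_i$ bijectively onto this simplex.
 Inverting this affine map and rescaling, we find $x_0$ and $J$ such that $x_0+JD\subset\Delta$,
 $V_{r_0}x_0=0$, and $V_{r_0}J$ is invertible. For $y\in C$ put
 \begin{displaymath}
  \gamma_y(v):=\G(x_0+y+Jv)\,,\qquad\qquad v\in D.
 \end{displaymath}
 By \textbf{G6}, the map $(t,v)\mapsto\gamma_{ty}(v)$ is continuous on $[0,1]\times D$. Since
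 $\gamma_0(v)=r_0$ only for $v=0$, there is an $\eta>0$ such that $|\gamma_0-r_0|\geq2\eta$ on the
 sphere $\partial D$ and the open ball $U$ of radius $\eta$ around $r_0$ lies in $I$. We define
 \begin{displaymath}
  C_0:=\bigl\{y\in C:|\gamma_y-\gamma_0|\leq\eta\mbox{ on }D\bigr\}\,.
 \end{displaymath}
 For every $y\in C$, uniform continuity gives $ty\in C_0$ for small $t>0$.

 Let $r\in U$. The solutions $v\in\R^k$ of $V_r(x_0+Jv)=0$ form an affine subspace that misses
 $\partial D$. If this subspace meets $D$, it is therefore a single point, and $V_rJ$ is invertible. In
 particular, $\gamma_0$ is injective on the open neighborhood $\gamma_0^{-1}(U)$ of $0$. A continuous
 injection has Brouwer degree $\pm1$ at each of its values; see \cite[Chapter 1]{Deimling85} for the
 degree. By excision, $\gamma_0$ thus has degree $\pm1$ on $D$ at $r_0$. For $y\in C_0$ and $r\in U$ we have
 \begin{displaymath}
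  \bigl|(\gamma_y-r)-(\gamma_0-r_0)\bigr|<2\eta\leq|\gamma_0-r_0|\qquad\mbox{on }\partial D.
 \end{displaymath}
 By homotopy invariance, $\gamma_y$ attains the value $r$ in the interior of $D$. For $y=0$ this proves
 \emph{i)}. For general $y\in C_0$, the equation $\gamma_y(v)=r$ means $V_r(x_0+y+Jv)=0$, so its only
 solution is $v_y(r)$. As $D$ is compact and $\gamma_y$ is continuous, this solution depends continuously
 on $r$. Finally, $v_y(U)=\gamma_y^{-1}(U)$ lies in the interior of $D$ and is hence open. This proves
 \emph{ii)}.

 In the situation of \emph{iii)}, $\G$ is continuous on $C\setminus\{0\}$, and the compactness of
 $x_0+JD$ gives a $\delta>0$ with $C_\delta\subset C_0$. Now observe that
 \begin{equation}\label{N-and-v}
  -N_ry=v_y(r)-v_0(r)\,,\qquad\qquad y\in C_0,\ r\in U.
 \end{equation}
 The right-hand side has norm at most $2$, so that \eqref{cone-1} yields $\norm{N_r}\leq2K/\delta$. By
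 \eqref{N-and-v}, the map $r\mapsto N_rx$ is continuous for $x\in\spann C_0=H$, and the uniform bound
 extends this to $x\in E$.
\end{proof}

\begin{lemma}\label{lem:unique}
 Assume \textbf{B1} and \textbf{G6}.
 \begin{enumerate}
  \item For $r\in I$, the kernel of $V_r$ in $H$ is $\spann\{\G=r\}$.
  \item Let all $V_r$ be bounded and $r\mapsto V_rx$ be continuous for all $x\in H$. If the matrices
   $g(r)$ are invertible and $r\mapsto g(r)V_r$ is norm continuous at $r_0$, then so is $r\mapsto V_r$.
 \end{enumerate}
\end{lemma}

\begin{proof}
 \emph{i).} Let $V_r(x^+-x^-)=0$ with $x^\pm\in C$. Since $V_r(C)=\R^k$, some $y\in C$ satisfies
 $V_ry=-V_rx^+$. Both $x^++y$ and $x^-+y$ lie in $C\cap\ker V_r$, and so they are multiples of points of
 $\{\G=r\}$. The other inclusion is clear.

 \emph{ii).} With $J$ from Lemma \ref{lem:trans}, the matrix $g(r)=(g(r)V_rJ)(V_rJ)^{-1}$ is continuous
 at $r_0$, and hence so is its inverse.
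\end{proof}

\section{Proofs for Section \ref{sec:main}}\label{sec:proof-1}

The positive results follow from the observation that $Z$ is locally a multiple of an almost monotone
curve.

\begin{lemma}\label{lem:scalar}
 Let $B$ be admissible, $\G\in\QB$, and $r_0\in I$. Then there are an open interval $U\subset I$
 containing $r_0$, a vector $e\in H$, and an almost monotone $m:U\to E'$ such that, for all $r,t\in U$,
 \begin{displaymath}
  m(r)=-\frac{Z(r)}{\dual{Z(r)}e}\qquad\mbox{and}\qquad\norm{Z(r)-Z(t)}\leq2\norm e\,\norm{m(r)-m(t)}\,.
 \end{displaymath}
\end{lemma}

\begin{proof}
 We apply Lemma \ref{lem:trans} with $k=1$ and $V_r=Z(r)$. The homeomorphism $v_0$ is strictly monotone,
 and after replacing $J$ by $-J$ if necessary it is increasing. For $s<t$ in $U$, the function
 $y\mapsto v_y(t)-v_y(s)$ is affine and has no zero on the convex set $C_\delta$. It is positive at $0$,
 and hence on all of $C_\delta$. Put $e:=J1$ and $m(r):=-N_r$. For $y\in C$ with $\norm y=\delta$,
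 Equation \eqref{N-and-v} gives
 \begin{displaymath}
  \dual{m(t)-m(s)}y\geq-\bigl(v_0(t)-v_0(s)\bigr)\,.
 \end{displaymath}
 Together with part \emph{iii)} of Lemma \ref{lem:trans}, this shows that $m$ is almost monotone with
 $a:=v_0/\delta$.

 Shrink $U$ so that some $x\in B$ has $\G(x)>\sup U$. Then $\dual{Z(r)}x>0$ on $U$, and the continuous
 function $r\mapsto\dual{m(r)}x$ has no zero. Consequently, $Z=\pm m/\norm m$ with one sign on all of $U$.
 Since $\dual{m(r)}e=-1$, we have $\norm{m(r)}\geq1/\norm e$, and the asserted inequality follows.
\end{proof}

All counterexamples for $k=1$ come from the next construction. Since $B$ has two points and satisfies
\textbf{B1}, there are functionals $\psi'\in E'$ of any prescribed positive norm that take both signs on $B$.

\begin{lemma}\label{lem:construct}
 Let $B$ be admissible and $\psi'\in E'$ take both signs on $B$. Let $(u_n')\subset C'$ have partial sums
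 of norm at most $M$, and let $\alpha_n:\R\to[0,1]$ be continuous and non-decreasing. Then the pointwise
 convergent series
 \begin{equation}\label{def-z}
  z_r':=\psi'-r\p'-\sum_{n\geq1}\bigl(\alpha_n(r)-\alpha_n(0)\bigr)u_n'\,,\qquad\qquad r\in\R,
 \end{equation}
 defines a locally bounded, weak*-continuous curve in $E'$. It satisfies \eqref{sep}, even for all
 $r\in\R$, for a Lipschitz continuous $\G\in\QB$ with $0\in I$. Moreover,
 \begin{equation}\label{jump}
  \norm{z_r'-z_t'}\geq\norm{u_n'}/K\qquad\mbox{whenever }\alpha_n(r)=0\mbox{ and }\alpha_n(t)=1.
 \end{equation}
\end{lemma}

\begin{proof}
 By \eqref{cone-2} we have $\sum_n|\dual{u_n'}x|\leq KM\norm x$ for all $x\in E$. The series therefore
 converges at each $x$ uniformly in $r$, and $\norm{z_r'+r\p'}\leq\norm{\psi'}+KM=:L$. This gives the
 first assertion. For $x\in B$ and $r<t$ we have $\dual{z_r'-z_t'}x\geq t-r$. Hence
 $r\mapsto\dual{z_r'}x$ has exactly one zero $\G(x)$, and \eqref{sep} holds for all $r\in\R$. The same
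 estimate yields, for $x,\tilde x\in B$,
 \begin{displaymath}
  |\G(\tilde x)-\G(x)|\leq|\dual{z_{\G(x)}'}{\tilde x}|=|\dual{z_{\G(x)}'}{\tilde x-x}|
  \leq L\norm{\tilde x-x}\,,
 \end{displaymath}
 where we used $\dual{\p'}{\tilde x-x}=0$. Since $z_0'=\psi'$, the interval $\G(B)$ contains numbers of
 both signs, so $0\in I$. Finally, in the situation of \eqref{jump} we have $r<t$ and
 $z_r'-z_t'-u_n'\in C'$, and Lemma \ref{lem:cone} applies.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:main}]
 Lemma \ref{lem:scalar} and part \emph{i)} of Lemma \ref{lem:curve} show that \emph{i)} implies
 \emph{ii)}, and \emph{ii)} clearly implies \emph{iii)} and \emph{iv)}. It thus suffices to prove the
 last assertion.

 Suppose that \textbf{B7} fails. By \eqref{cone-2}, passing to a subsequence keeps partial sums bounded.
 After rescaling we therefore have a sequence $(u_n')\subset C'$ with bounded partial sums and
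 $\norm{u_n'}\geq K$ for all $n$. Enumerate the non-degenerate compact intervals with rational endpoints,
 and let $\alpha_n$ rise linearly from $0$ to $1$ on the $n$-th one. We apply Lemma \ref{lem:construct}
 with $\norm{\psi'}=1/4$. By \eqref{jump},
 \begin{equation}\label{separated}
  \norm{z_r'-z_t'}\geq1\,,\qquad\qquad r\neq t.
 \end{equation}
 Part \emph{ii)} of Lemma \ref{lem:unique} now shows that $Z$ is nowhere norm continuous.

 Next, \eqref{separated} gives $\norm{z_r'}\geq3/4$ for $r\neq0$, while $Z(0)=4\psi'$. Since
 $r\mapsto z_r'$ is weak*-continuous, we obtain
 \begin{equation}\label{g5-fails}
  \limsup_{0\neq r\to0}|\dual{Z(r)}x|\leq\tfrac43\,|\dual{\psi'}x|=\tfrac13\,|\dual{Z(0)}x|\,,
  \qquad\qquad x\in E.
 \end{equation}
 Hence $Z$ is not weak*-continuous at $0$.

 Finally, $\lambda(r):=\norm{z_r'}$ is lower semi-continuous. There are thus an $l\geq0$ and a Borel set
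 $A\subset I$ of positive measure with $\lambda(A)\subset[l,l+1/2]$. For distinct $r,t\in A$,
 \begin{displaymath}
  1\leq\norm{z_r'-z_t'}\leq\lambda(r)\norm{Z(r)-Z(t)}+|\lambda(r)-\lambda(t)|\,,
 \end{displaymath}
 and so $\norm{Z(r)-Z(t)}\geq1/(2l+1)$. Let $A_0\subset A$ be a set that is not Lebesgue measurable. Then
 $Z(A_0)$ is closed in $E'$ and $A\cap Z^{-1}(Z(A_0))=A_0$. Consequently, $Z$ is not measurable.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:space}]
 \atob{i}{ii} We use two theorems from \cite{BePe58}, see also \cite[Chapter V]{Diestel84}. First, if a
 Banach space contains a divergent series whose partial sums are uniformly bounded over all choices of
 signs, then it contains a copy of $c_0$. Second, if $E'$ contains a copy of $c_0$, then $E$ contains a
 complemented copy of $\ell_1$. By \eqref{cone-2}, a sequence violating \textbf{B7} yields such a series
 in $E'$.

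 \atob{ii}{iii} This is obvious.

 \atob{iii}{i} Suppose that \emph{i)} fails. All conditions are invariant under isomorphisms, so we may
 assume that $E=L_1(\mu)\times E_1$ with the sum norm, where $E_1$ is a Banach space and
 $\mu(\{n\})=2^{-n}$ for $n\geq1$. Let $B$ consist of the pairs $(f,x)$ in which $f$ is a bounded
 probability density and $x\in E_1$ is arbitrary. Then $H=L_\infty(\mu)\times E_1$, and \textbf{B1} and
 \textbf{B4} hold. For $(f,x)\in H$ with $t:=\norm{(f,x)}>0$, the decomposition
 \begin{displaymath}
  (f,x)=(f^++t,\,x)-(f^-+t,\,0)
 \end{displaymath}
 gives \textbf{B3} with $K=3$. The point $(\boldsymbol1,0)$ and the norm $\norm f_\infty+\norm x$ give
 \textbf{B2*}. However, the functionals $(f,x)\mapsto2^{-n}f(n)$ lie in $C'$, and they and their partial
 sums have norm $1$. Thus \textbf{B7} fails.
\end{proof}

\begin{proof}[Proof of Corollary \ref{cor:lp}]
 For $p>1$ the space is reflexive and Theorem \ref{thm:space} applies. For $p=1$ there are infinitely many
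 disjoint sets of positive measure, and their indicator functions violate \textbf{B7}.
\end{proof}

\begin{proof}[Proof of Proposition \ref{prop:ae}]
 A curve that is continuous almost everywhere is almost everywhere a limit of step functions.
 Conversely, let $Z$ be Bochner measurable. Then so is the curve $m$ of Lemma \ref{lem:scalar}. By
 Lusin's theorem, almost every $r\in U$ belongs to a compact set $A$ such that $m_{|A}$ is continuous and
 $A$ accumulates at $r$ from both sides. Letting $s\uparrow r$ and $t\downarrow r$ within $A$ in part
 \emph{iii)} of Lemma \ref{lem:curve}, we see that $m$, and hence $Z$, is continuous at $r$. Countably
 many intervals $U$ cover $I$.
\end{proof}

\section{Proofs for Section \ref{sec:hoelder}}\label{sec:proof-2}

\begin{proof}[Proof of Theorem \ref{thm:hoelder}]
 \atob{i}{ii} By Lemma \ref{lem:scalar} and part \emph{ii)} of Lemma \ref{lem:curve}, $Z$ has finite
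 $q$-variation near each level. A compact subinterval of $I$ can be split into finitely many closed
 intervals lying in such neighborhoods, and concatenation preserves finite $q$-variation.

 \atob{ii}{i} If \textbf{B8} fails, then for each $j\geq1$ there is a finite family in $C'$ whose sum has
 norm at most $2^{-j}$ and for which the $q$-th powers of the norms add up to at least $1$. Listing these
 families one after another gives a sequence $(u_n')$ with $\sum_n\norm{u_n'}^q=\infty$, whose partial
 sums are bounded by \eqref{cone-2}. We apply Lemma \ref{lem:construct} with functions $\alpha_n$ that
 rise from $0$ to $1$ on $[1/(n+1),1/n]$, and we fix an $\e>0$ with $[0,\e]\subset I$. By \eqref{jump},
 the curve $r\mapsto z_r'$ has infinite $q$-variation on $[0,\e]$. Now choose $x\in B$ with $\G(x)>\e$ and write
 \begin{displaymath}
  z_r'=\frac{\dual{z_r'}x}{\dual{Z(r)}x}\,Z(r)\,,\qquad\qquad r\in[0,\e].
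 \end{displaymath}
 The numerator is monotone and at least $\dual{z_\e'}x>0$. Since $\norm{z_r'}$ is bounded, the denominator
 is bounded away from zero. If $Z$ had finite $q$-variation on $[0,\e]$, the same would thus be true of
 $r\mapsto z_r'$, a contradiction.

 For the last assertion, let $1/p+1/p'=1$. We claim that $C'$ satisfies a lower $p'$-estimate in the
 following sense: \textbf{B8} holds with $q=p'$ whenever $C'$ is the positive cone of $L_{p'}(\mu)$, and
 it fails for $q<p'$ for every $B$ as in Corollary \ref{cor:lp}. Indeed, non-negative functions satisfy
 $\sum_iu_i^{p'}\leq(\sum_iu_i)^{p'}$, which gives \textbf{B8} for $q=p'$, and hence for all $q\geq p'$.
 On the other hand, $n$ non-negative unit vectors with disjoint supports belong to $C'$ and have a sum of
 norm $n^{1/p'}$, so \textbf{B8} forces $n^{1/q}\leq cn^{1/p'}$ for all $n$.
\end{proof}

\noindent\textbf{Scope of the last assertion of Theorem \ref{thm:hoelder}.} As the proof shows, the
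condition $1/q\leq1-1/p$ is necessary for every admissible set of densities. Its sufficiency is asserted
only when $C$ is dense in the positive cone of $L_p(\mu)$, so that $C'$ is the positive cone of
$L_{p'}(\mu)$. This is the case for the three sets of densities listed in Section \ref{sec:main}, and the
remark on the worst exponent in Section \ref{sec:hoelder} refers to these sets.

\section{Proofs for Section \ref{sec:vector}}\label{sec:proof-3}

For $k\geq2$ the crossing points $v_y$ have no monotonicity in $r$. A scoring function, however, provides
a parameter in which all of them become gradients of convex functions.

We use the following facts about a convex function $G:\R^k\to(-\infty,\infty]$ that is finite near $v$. It
is continuous near $v$, and its subdifferential $\partial G$ has non-empty compact convex values and is
upper semi-continuous there \cite[Theorems 10.1 and 23.4, Corollary 24.5.1]{Ro70}. Moreover,
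$\partial G(v)$ is the closed convex hull of the limits of gradients at points tending to $v$
\cite[Theorem 25.6]{Ro70}. Consequently, every selection $\xi$ of $\partial G$ near $v$ satisfies
\begin{equation}\label{selection}
 \partial G(v)=\overline{\operatorname{conv}}\,\bigl\{\lim_n\xi(v_n):v_n\to v\mbox{ and the limit exists}\bigr\}\,.
\end{equation}

\begin{proof}[Proof of Theorem \ref{thm:osband}]
 We use the objects of Lemma \ref{lem:trans}. For $r\in U$, define $\sigma(r)\in\R^k$ by
 $\sigma(r)\cdot v=-S_r(Jv)$, $v\in\R^k$. For $y\in C_0$ consider the convex function
 \begin{equation}\label{def-G}
  G_y(v):=\sup_{t\in U}\bigl(\sigma(t)\cdot v-S_t(x_0+y)\bigr)=\sup_{t\in U}\bigl(-S_t(x_0+y+Jv)\bigr)\,.
 \end{equation}
 By \textbf{G7}, for $v=v_y(r)$ the supremum is attained at $t=r$ and nowhere else. Hence $G_y$ is finite
 on the open set $v_y(U)$, and $\sigma(r)\in\partial G_y(v_y(r))$. Since $v_y$ is a homeomorphism,
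 \eqref{selection} shows that
 \begin{displaymath}
  A(r):=\partial G_y(v_y(r))
 \end{displaymath}
 is the closed convex hull of the limits of $\sigma(r_n)$ along sequences $r_n\to r$. In particular,
 $A(r)$ does not depend on $y\in C_0$. This is the key point of the proof.

 The sets $A(r)$, $r\in U$, are mutually disjoint. Indeed, suppose that $A(r)$ meets $A(t)$ for some
 $r\neq t$. Then $G_0$ is affine on the segment from $v_0(r)$ to $v_0(t)$. As $v_0(U)$ is open, some
 $v_0(r_1)$ lies strictly between the endpoints. The affine function with index $r_1$ in \eqref{def-G} is
 a minorant of $G_0$ that touches it at $v_0(r_1)$, and hence along the whole segment. At $v_0(r)$ this
 contradicts the uniqueness of the maximizer. We can thus define
 \begin{displaymath}
  O_1:=\bigcup_{r\in U}A(r)\qquad\mbox{and}\qquad\rho(s):=r\quad\mbox{for }s\in A(r).
 \end{displaymath}
 Clearly $\rho\circ\sigma=\id$.

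 Let us show that $O_1$ is open and $\rho$ is continuous. For $s\in A(r)$, the function
 $v\mapsto G_0(v)-s\cdot v$ has a global minimum at $v_0(r)$, and by the disjointness just proved it has
 no other minimizer in $v_0(U)$. Let $D_1\subset v_0(U)$ be a closed ball centered at $v_0(r)$. For all
 $\tilde s$ sufficiently close to $s$, the function $v\mapsto G_0(v)-\tilde s\cdot v$ then attains its
 minimum over $D_1$ at an interior point $v_0(\tilde r)$. By convexity this minimum is global, that is,
 $\tilde s\in A(\tilde r)$. Since $D_1$ can be arbitrarily small, both claims follow.

 Now let $f_y$ be the convex conjugate of $G_y$. For $s\in O_1$ we have
 $s\in\partial G_y(v_y(\rho(s)))$. Therefore $f_y(s)$ is finite and $v_y(\rho(s))\in\partial f_y(s)$. This
 selection is continuous, so by \eqref{selection} the subdifferentials are singletons. Thus $f_y$ is
 continuously differentiable on $O_1$, and
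 \begin{equation}\label{gradient}
  \nabla f_y(s)=v_y(\rho(s))=-N_{\rho(s)}(x_0+y)\,,\qquad\quad f_y(\sigma(r))=S_r(x_0+y)\,.
 \end{equation}
 The second identity follows from $f_y(\sigma(r))=\sigma(r)\cdot v_y(r)-G_y(v_y(r))$.

 As $A(r_0)$ is compact and convex, it has an open convex neighborhood $O\subset O_1$. By upper
 semi-continuity there is an open neighborhood $U_0\subset U$ of $r_0$ with $A(r)\subset O$ for all
 $r\in U_0$. With $s_0:=\sigma(r_0)$ we define $h(s):=-(V_{\rho(s)}J)^{-1}$ and
 \begin{equation}\label{def-Sigma}
  \Sigma_s(x):=-\int_0^1(s-s_0)\cdot N_{\rho(s_0+\theta(s-s_0))}x\;d\theta\,,\qquad\qquad s\in O,\ x\in H.
 \end{equation}
 The integrand is continuous by \eqref{N-and-v}. For $y\in C_0$, Equation \eqref{gradient} gives
 $\Sigma_s(x_0+y)=f_y(s)-f_y(s_0)$, and so \emph{i)} and \emph{ii)} hold at $x=x_0+y$. These vectors span
 $H$, and both assertions are preserved under linear combinations.

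 Finally, if the expected scores are continuous, then so is $\sigma$, and $A(r)=\{\sigma(r)\}$. In this
 case $\sigma(U_0)=\rho^{-1}(U_0)$ is open and $\rho$ is a continuous inverse of $\sigma$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:vector}]
 \atob{i}{ii} We keep the notation of the previous proof and take $\delta$ from Lemma \ref{lem:trans}.
 Fix $s\in O$ and a unit vector $e\in\R^k$. For $t$ in a small open interval around $0$ put
 \begin{displaymath}
  m(t):=-e\cdot N_{\rho(s+te)}\in E'\qquad\mbox{and}\qquad a(t):=\delta^{-1}e\cdot\nabla f_0(s+te)\,.
 \end{displaymath}
 By Lemma \ref{lem:trans}, $m$ is bounded and weak*-continuous. For $y\in C_\delta$, Equation
 \eqref{gradient} gives
 \begin{displaymath}
  \dual{m(t)}y+\delta a(t)=e\cdot\nabla f_y(s+te)\,,
 \end{displaymath}
 which is non-decreasing in $t$ by convexity. Taking $y=0$, and then $\norm y=\delta$, we see that $m$ is
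 almost monotone. By Lemma \ref{lem:curve} it is norm continuous.

 So far we control only one component of $N_{\rho(\cdot)}$ along one line. To go further, note that all
 $f_y$ are $1$-Lipschitz on $O$. For small $t>0$, for $\tilde s$ close to $s$, and for $y\in C_\delta$,
 convexity gives
 \begin{align*}
  e\cdot\nabla f_y(\tilde s)\leq\frac{f_y(\tilde s+te)-f_y(\tilde s)}t
  &\leq\frac{f_y(s+te)-f_y(s)}t+\frac{2|\tilde s-s|}t\\
  &\leq e\cdot\nabla f_y(s+te)+\frac{2|\tilde s-s|}t\,.
 \end{align*}
 Since $e\cdot\nabla f_y(s+te)=\dual{m(t)}{x_0+y}$, we conclude that
 \begin{displaymath}
  \limsup_{\tilde s\to s}\,\sup_{y\in C_\delta}e\cdot\bigl(\nabla f_y(\tilde s)-\nabla f_y(s)\bigr)
  \leq\bigl(\norm{x_0}+\delta\bigr)\norm{m(t)-m(0)}\,.
 \end{displaymath}
 The right-hand side tends to zero as $t\downarrow0$. We apply this to the coordinate vectors and their
 negatives, and use \eqref{cone-1} and \eqref{N-and-v} to obtain
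 \begin{displaymath}
  \norm{N_{\rho(\tilde s)}-N_{\rho(s)}}\leq\frac{2K}\delta\,
  \sup_{y\in C_\delta}\bigl|\nabla f_y(\tilde s)-\nabla f_y(s)\bigr|\to0\qquad\mbox{as }\tilde s\to s.
 \end{displaymath}
 Hence $s\mapsto N_{\rho(s)}$ is norm continuous on $O$.

 Now let $r_n\to r$ in $U_0$. By upper semi-continuity, every subsequence of $(\sigma(r_n))$ has a further
 subsequence converging to some $s\in A(r)\subset O$. Along it,
 $N_{r_n}=N_{\rho(\sigma(r_n))}\to N_{\rho(s)}=N_r$ in norm. Thus $r\mapsto(V_rJ)^{-1}V_r$ is norm
 continuous on $U_0$, which proves \emph{ii)}.

 Moreover, $\Sigma_s$ is bounded by \eqref{def-Sigma}. Integrating the gradient from Theorem
 \ref{thm:osband} along a segment shows
 \begin{displaymath}
  \bigl\Vert\Sigma_{\tilde s}-\Sigma_s+(\tilde s-s)\cdot N_{\rho(s)}\bigr\Vert
  \leq|\tilde s-s|\sup_{\theta\in[0,1]}\norm{N_{\rho(s+\theta(\tilde s-s))}-N_{\rho(s)}}\,,
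 \end{displaymath}
 and so $s\mapsto\Sigma_s$ is continuously Fr\'echet differentiable.

 \atob{ii}{i} Suppose that \textbf{B7} fails. By Theorem \ref{thm:space} we have $\dim E=\infty$, and so
 $B$ contains linearly independent $b_0,\dots,b_k$. Choose $\psi_1',\dots,\psi_k'\in E'$ that together map
 these points to the vertices of a simplex with $0$ in its interior. Let $\G_1$ and $(z_t')$ be constructed
 as in the proof of Theorem \ref{thm:main}, but with $\psi':=\psi_1'$, so that \eqref{separated} holds. We
 put $\G:=(\G_1,\psi_2',\dots,\psi_k')$ and
 \begin{align*}
  V_r&:=\bigl(z_{r_1}',\ \psi_2'-r_2\p',\ \dots,\ \psi_k'-r_k\p'\bigr)\,,\\
  S_r(x)&:=-\int_0^{r_1}\dual{z_t'}x\,dt+\sum_{j=2}^k\bigl\langle\tfrac12r_j^2\p'-r_j\psi_j',x\bigr\rangle\,.
 \end{align*}
 For $x\in B$, the $j$-th term of $S_r(x)$ is minimized exactly if $r_j$ is the $j$-th component of
 $\G(x)$. This gives \textbf{G7}. The family $(V_r)$ is pointwise continuous, and so the convex hull of the
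 $V_rb_i$ has $0$ in its interior for all $r$ in a neighborhood $I$ of $0$. This gives \textbf{G6}. By
 \eqref{separated} and part \emph{ii)} of Lemma \ref{lem:unique}, the family is not continuously
 normalizable.
\end{proof}

\begin{proof}[Proof of Proposition \ref{prop:noscore}]
 By the Josefson--Nissenzweig theorem \cite[Chapter XII]{Diestel84}, $E'$ contains a weak*-null sequence
 $(e_n')$ of unit vectors. Let $w(t):=0$ for $t\leq0$, $w(1/n):=e_n'$, and $w(t):=e_1'$ for $t\geq1$, with
 linear interpolation in between. Then $w:\R\to E'$ is bounded and weak*-continuous, but not norm
 continuous at $0$. Choose $b_0,b_1,b_2$ and $\psi_1',\psi_2'$ as in the previous proof, and define
 \begin{align*}
  \G(x)&:=\Bigl(\dual{\psi_1'}x,\ \bigl\langle\psi_2'+w(\dual{\psi_1'}x),x\bigr\rangle\Bigr)\,,\\
  V_r&:=\bigl(\psi_1'-r_1\p',\ \psi_2'+w(r_1)-r_2\p'\bigr)\,.
 \end{align*}
 The map $\G$ is continuous, and $\{\G=r\}=B\cap\ker V_r$ for all $r\in\R^2$. As before, pointwise
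 continuity of $(V_r)$ gives \textbf{G6} near $0$. Since $r\mapsto V_r$ is not norm continuous at $0$, the
 assertion follows from part \emph{ii)} of Lemma \ref{lem:unique}.
\end{proof}

{\small
\begin{thebibliography}{99}

\bibitem{BaPa24}
M.~Barczy and Zs.~P\'ales.
\newblock Axiomatic characterisation of generalized $\psi$-estimators.
\newblock arXiv:2409.16240, 2024.

\bibitem{BePe58}
C.~Bessaga and A.~Pe\l czy\'nski.
\newblock On bases and unconditional convergence of series in {B}anach spaces.
\newblock {\em Studia Math.}, 17:151--164, 1958.

\bibitem{Bo82}
J.~M. Borwein.
\newblock Continuity and differentiability properties of convex operators.
\newblock {\em Proc. London Math. Soc. (3)}, 44:420--444, 1982.

\bibitem{Deimling85}
K.~Deimling.
\newblock {\em Nonlinear Functional Analysis}.
\newblock Springer, Berlin, 1985.

\bibitem{Diestel84}
J.~Diestel.
\newblock {\em Sequences and Series in {B}anach Spaces}.
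\newblock Springer, New York, 1984.

\bibitem{Dr01}
L.~Drewnowski.
\newblock Continuity of monotone functions with values in {B}anach lattices.
\newblock In {\em Recent Progress in Functional Analysis}. North-Holland, Amsterdam, 2001.

\bibitem{FiZi16}
T.~Fissler and J.~F. Ziegel.
\newblock Higher order elicitability and {O}sband's principle.
\newblock {\em Ann. Statist.}, 44:1680--1707, 2016.

\bibitem{FrVi10}
P.~K. Friz and N.~B. Victoir.
\newblock {\em Multidimensional Stochastic Processes as Rough Paths}.
\newblock Cambridge University Press, Cambridge, 2010.

\bibitem{FrKa14}
R.~Frongillo and I.~Kash.
\newblock General truthfulness characterizations via convex analysis.
\newblock In {\em Web and Internet Economics}, LNCS 8877, pages 354--370, 2014.

\bibitem{Gneiting11}
T.~Gneiting.
\newblock Making and evaluating point forecasts.
\newblock {\em J. Amer. Statist. Assoc.}, 106:746--762, 2011.

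\bibitem{Jia26}
J.~Jia.
\newblock An unbounded gap between identification and identifiable elicitation: central moments.
\newblock arXiv:2610.24009, 2026.

\bibitem{Kr64}
M.~A. Krasnosel'ski\u\i.
\newblock {\em Positive Solutions of Operator Equations}.
\newblock Noordhoff, Groningen, 1964.

\bibitem{Lambert13}
N.~S. Lambert.
\newblock Elicitation and evaluation of statistical forecasts.
\newblock Technical report, Stanford Graduate School of Business, 2013.

\bibitem{Osband85}
K.~H. Osband.
\newblock {\em Providing Incentives for Better Cost Forecasting}.
\newblock PhD thesis, University of California, Berkeley, 1985.

\bibitem{Ro70}
R.~T. Rockafellar.
\newblock {\em Convex Analysis}.
\newblock Princeton University Press, Princeton, 1970.

\bibitem{St15}
I.~Steinwart.
\newblock Representation of quasi-monotone functionals by families of separating hyperplanes.
\newblock arXiv preprint, August 2015.

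\bibitem{StPaWiZh14}
I.~Steinwart, C.~Pasin, R.~Williamson, and S.~Zhang.
\newblock Elicitation and identification of properties.
\newblock In {\em Proceedings of the 27th Conference on Learning Theory}, pages 482--526, 2014.

\end{thebibliography}
}

\end{document}
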